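# Short Proofs of the Sample Complexity Bounds for Crémer-McLean Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang and Bei (2021) bounded, from above and below, the number of samples needed to learn an auction that extracts a $(1-\epsilon)$ fraction of the surplus under a correlated prior. We give short, self-contained proofs of both bounds, and both come out stronger. For the upper bound, measuring the estimation error in the Euclidean norm reduces the analysis to one concentration inequality and Cauchy–Schwarz. For the lower bound, we mix a little of the highest type's belief into the belief of one low type. A single incentive constraint then shows that a near-optimal auction stops being individually rational.

## 1. Introduction

A seller who knows how a bidder's value is correlated with an observable signal can, under a rank condition, collect the entire social surplus (Crémer & McLean, 1985; 1988). The payments that achieve this are large bets on the signal, so a small error in the prior can be costly. Yang & Bei (2021) quantified this fragility through sample complexity. Their bounds depend on the number of types $K$, the smallest marginal probability $\eta$ of a type, the degree of correlation $\alpha$, and the accuracy $\epsilon$. This paper gives simpler proofs of their theorems.

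### 1.1. Our Results

Our Theorems 1, 2 and 3 imply the theorems with the same numbers in Yang & Bei (2021), over their whole parameter ranges and with their constants. Table 1 compares the single-bidder bounds.

*Table 1.* Single-bidder sample complexity. Here $\delta$ is the failure probability, and $\eta\le 1/K$ always holds.

| | Yang & Bei (2021) | This paper |
|---|---|---|
| Upper bound | $\tilde O(K^2\eta^{-3}\alpha^{-2}\epsilon^{-2})$ | $O(\eta^{-3}\alpha^{-2}\epsilon^{-2}\ln(eK/\delta))$ |
| Lower bound | $\Omega(K\eta^{-1}\alpha^{-2}\epsilon^{-2})$ | $\Omega(\eta^{-2}\alpha^{-2}\epsilon^{-2})$ |

For the upper bound we keep their algorithm and their outline. Their analysis uses a Chernoff bound, a multinomial $\ell_1$ inequality, an estimate uniform over all $K$-element sets of signals, and a Neumann series. We use one Euclidean estimate per type. We also make one correction: their algorithm clips the shifted valuations at zero, which preserves the revenue bound but can break individual rationality. We analyze the algorithm both with and without clipping.

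The larger simplification is in the lower bound. Their proof (Lemmas 7–13) first puts near-optimal auctions into a normal form. It then reduces learning to classification, counts errors over $2^{K-2}$ priors, and converts an expected loss into a loss with constant probability. We use one symmetric prior and $K-1$ perturbations of it. We never determine the auction's allocation or payments, so the proof also covers randomized allocations and Bayesian incentive compatibility.

### 1.2. Related Work

The closest work is Yang & Bei (2021), and we know of no other proof of their theorems. The model, the learning algorithms, and the idea of a hard instance with one rare type of high value are theirs.

Fu et al. (2014) and Albert et al. (2017) obtained impossibility results by requiring individual rationality under several nearby priors. Our lower bound exploits the same obstruction. That mixtures of beliefs hinder surplus extraction is familiar from the convex independence condition of Crémer & McLean (1988).

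The statistical tools are standard. Euclidean concentration of an empirical distribution through McDiarmid's inequality appears, for example, in Waggoner (2015). The last step of the lower bound is Le Cam's two-point method (see Tsybakov, 2009). Huang et al. (2018) and Guo et al. (2019) used arguments of this kind for auctions.

## 2. Preliminaries

A bidder has a private type $\theta\in\Theta=\{1,\dots,K\}$ and value $v(\theta)$, where $0\le v(1)<\dots<v(K)$. The seller observes a signal $\omega\in\Omega$, with $|\Omega|\ge K$. The pair $(\theta,\omega)$ is drawn from a prior $\pi$, whose marginal on types is $\pi(\theta)$.

The *belief* of type $\theta$ is $\Gamma_\theta=\pi(\cdot\mid\theta)$, and $\Gamma$ is the matrix with these rows. We treat functions of $\omega$ as vectors, so $\Gamma_\theta\cdot f$ is the expectation of $f$ given $\theta$. The norm $\|\cdot\|$ is Euclidean, and $\sigma_{\min}(B)=\min_{\|z\|=1}\|Bz\|$ is the smallest singular value of a square matrix $B$.

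**Auctions.** An auction assigns to each report $\theta$ an allocation $x_\theta:\Omega\to\{0,1\}$ and a payment $p_\theta:\Omega\to\mathbb R$. The truthful utility is $U_\theta=v(\theta)x_\theta-p_\theta$. The auction is

- *ex-post incentive compatible* (IC) if $U_\theta\ge v(\theta)x_{\theta'}-p_{\theta'}$ pointwise for all $\theta,\theta'$;
- *interim individually rational* (IR) under $\pi$ if $\Gamma_\theta\cdot U_\theta\ge0$ for all $\theta$.

Its revenue is $\mathrm{Rev}=\sum_\theta\pi(\theta)\,\Gamma_\theta\cdot p_\theta$, and the full surplus is $\mathrm{Opt}=\sum_\theta\pi(\theta)v(\theta)$. We call an auction *good for $\pi$* if it is IC, is IR under $\pi$, and has $\mathrm{Rev}\ge(1-\epsilon)\mathrm{Opt}$.

**Admissible priors.** Fix $0<\alpha\le1$ and $0<\eta\le1/K$. A prior is *$\alpha$-strongly correlated* if $\Gamma$ has rank $K$ and every nonsingular $K\times K$ submatrix has $\sigma_{\min}\ge\alpha$. It is *admissible* if also $\pi(\theta)\ge\eta$ for all $\theta$. A learning algorithm knows $v$ and the parameters, receives $m$ i.i.d. samples from an unknown admissible prior, and seeks a good auction.

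**Two textbook inequalities.**

- *McDiarmid's inequality* (McDiarmid, 1989). Let $Z$ be a function of $k$ independent variables that changes by at most $c$ when any one variable changes. Then $\Pr[Z\ge\mathbb EZ+y]\le\exp(-2y^2/(kc^2))$ for $y\ge0$.
- *Pinsker's inequality* (see Tsybakov, 2009). For distributions $P,Q$ and any event $F$, we have $2(P(F)-Q(F))^2\le D_{\mathsf{KL}}(P\|Q)$.

## 3. The Upper Bound

Algorithm 1 is the empirical Crémer-McLean auction of Yang and Bei, with the shift expressed through a parameter $r>0$.

> **Algorithm 1** (Empirical Crémer-McLean auction)
>
> **Step 1.** Let $\hat\Gamma_\theta$ be the empirical distribution of the signal among the samples of type $\theta$.
>
> **Step 2.** Set $s=3r\|v\|/(2\alpha)$ and define the targets $b(\theta)=v(\theta)-s$. In the *clipped* version, use $b(\theta)=\max\{0,v(\theta)-s\}$.
>
> **Step 3.** Choose any $K$ columns of $\hat\Gamma$ that form a matrix with $\sigma_{\min}>2\alpha/3$. Solve $\hat\Gamma\hat p=b$ with $\hat p$ supported on those columns.
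>
> **Step 4.** Always allocate the item, and charge $\hat p(\omega)$.

The algorithm fails if some type is never sampled or if Step 3 has no valid choice.

**Theorem 1.** *Let $\pi$ be admissible, let $0<\epsilon,\delta<1$, and suppose that*
$$r\le\eta\alpha\epsilon/3\qquad\text{and}\qquad\eta mr^2\ge3\ln(eK/\delta).\tag{1}$$
*With probability at least $1-\delta$, Algorithm 1 returns an auction that is good for $\pi$. The same holds for the clipped version, except that IR is guaranteed only for types with $v(\theta)\ge s$.*

Taking $r=\eta\alpha\epsilon/3$ shows that $27\eta^{-3}\alpha^{-2}\epsilon^{-2}\ln(eK/\delta)$ samples suffice.

Algorithm 2 of Yang and Bei is the clipped version with
$$r^2=\frac{10KL}{\eta m},\qquad L=\max\{5\ln(6K/\delta),\,8K\}.$$
Their hypothesis $m\ge90K\eta^{-3}\alpha^{-2}\epsilon^{-2}L$ is exactly the first condition in (1). The second holds because $\eta mr^2=10KL$. So Theorem 1 gives their revenue guarantee for their algorithm as printed, and it gives IR as well once the clipping is removed.

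### 3.1. Algorithm Analysis

**Lemma 1.** *For each type $\theta$ and $0<r\le1$,*
$$\Pr\big[\|\hat\Gamma_\theta-\Gamma_\theta\|>r\big]\le\exp(1-\eta mr^2/3),$$
*where the event includes the case that $\theta$ is never sampled.*

*Proof.* Let $N$ be the number of samples of type $\theta$, and let $Z=\|\hat\Gamma_\theta-\Gamma_\theta\|$. Given $N=k\ge1$, the $k$ signals are i.i.d. from $\Gamma_\theta$, so
$$\mathbb EZ^2=\frac1k\sum_\omega\Gamma_\theta(\omega)(1-\Gamma_\theta(\omega))\le\frac1k.$$
Changing one signal changes $Z$ by at most $\sqrt2/k$. If $r\sqrt k\ge1$, McDiarmid's inequality and $(y-1)^2\ge y^2/2-1$ give
$$\Pr[Z>r\mid N=k]\le e^{-(r\sqrt k-1)^2}\le e^{1-kr^2/2}.$$
For smaller $k$, including $k=0$, the last expression exceeds 1 and so is still an upper bound. It remains to average over the binomial variable $N$. Since $1-e^{-r^2/2}\ge r^2/3$,
$$\mathbb E\,e^{-Nr^2/2}=\big(1-\pi(\theta)(1-e^{-r^2/2})\big)^m\le e^{-\eta mr^2/3}.\tag{2}$$
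This proves the lemma. ∎

**Lemma 2.** *Suppose $\|\hat\Gamma_\theta-\Gamma_\theta\|\le r<\alpha/(3\sqrt K)$ for all $\theta$. Then Step 3 has a valid choice of columns. For every valid choice and every $b\in\mathbb R^K$,*
$$|\Gamma_\theta\cdot\hat p-b(\theta)|\le\frac{3r\|b\|}{2\alpha}\qquad\text{for all }\theta.$$

*Proof.* Take $K$ columns on which $\Gamma$ has $\sigma_{\min}\ge\alpha$, and a unit vector $z$ supported on them. By Cauchy–Schwarz, each entry of $(\hat\Gamma-\Gamma)z$ has absolute value at most $r$. Hence $\|\hat\Gamma z\|\ge\alpha-\sqrt Kr>2\alpha/3$, so these columns are valid.

Any valid choice gives $\|\hat p\|\le3\|b\|/(2\alpha)$, and $|\Gamma_\theta\cdot\hat p-b(\theta)|=|(\Gamma_\theta-\hat\Gamma_\theta)\cdot\hat p|\le r\|\hat p\|$. ∎

*Proof of Theorem 1.* By (1), Lemma 1 and a union bound, the hypothesis of Lemma 2 holds with probability at least $1-\delta$. Assume that it does. By (1),
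$$2s\le\epsilon\eta\|v\|\le\epsilon\eta\sum_\theta v(\theta)\le\epsilon\,\mathrm{Opt}.$$
In particular $Ks\le\sum_\theta v(\theta)$, so $\|b\|^2=\|v\|^2-s\big(2\sum_\theta v(\theta)-Ks\big)\le\|v\|^2$. Lemma 2 now gives $|\Gamma_\theta\cdot\hat p-b(\theta)|\le s$, that is,
$$v(\theta)-2s\le\Gamma_\theta\cdot\hat p\le v(\theta).\tag{3}$$
The right inequality is IR, and the left gives $\mathrm{Rev}\ge(1-\epsilon)\mathrm{Opt}$. The auction is IC because it ignores the report.

With clipping, $0\le b\le v$, so again $\|b\|\le\|v\|$ and $|\Gamma_\theta\cdot\hat p-b(\theta)|\le s$. The left inequality of (3) then holds for every type, and the right one holds whenever $v(\theta)\ge s$. ∎

**Remark.** Clipping can break IR, contrary to Lemma 6 of Yang & Bei (2021). Take two equally likely types with $v=(0,1)$, $\Gamma_1=(\frac34,\frac14)$ and $\Gamma_2=(\frac14,\frac34)$. Clipping forces $\hat\Gamma_1\cdot\hat p=0$, so the true expected payment of type 1 is
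$$\big(\tfrac14-\hat\Gamma_1(2)\big)\big(\hat p(2)-\hat p(1)\big).$$
With their choice of $r$, the vector $\hat p$ converges in probability to $(-\frac12,\frac32)$ as $m\to\infty$. By the central limit theorem, the payment therefore exceeds $v(1)=0$ with probability tending to $1/2$.

## 4. The Lower Bound

**Theorem 2.** *Let $K\ge2$, $0<\eta\le1/K$, $0<\alpha\le3/5$ and $0<\epsilon\le1/300$. There is a valuation $v$ with the following property. If a possibly randomized algorithm, given $m$ samples from any admissible prior, returns an auction that is good for that prior with probability at least $0.99$, then*
$$m\ge(500\,\eta\alpha\epsilon)^{-2}.$$
*In particular, $m=\Omega(K\eta^{-1}\alpha^{-2}\epsilon^{-2})$.*

Yang and Bei assume $K\ge3$, $\alpha<1/\sqrt K$ and $\epsilon<\eta K/300$, which imply our hypotheses.

The idea is as follows. A good auction leaves the highest type little utility, although she could imitate a low type and often receive the item. The low type's contract must therefore be very expensive under the highest type's belief. Moving the low type's belief slightly in that direction makes her utility negative.

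### 4.1. Construction of Hard Instances

Call the types $i<K$ *low*, and set
$$\pi(i)=\frac{1-\eta}{K-1},\quad v(i)=1+\frac iK,\qquad\qquad\pi(K)=\eta,\quad v(K)=2+\frac1\eta.$$
Then $\eta\le\pi(i)\le2/K$ and $v(K)-v(i)\ge1/\eta$ for each low $i$, and $\mathrm{Opt}\le3$. Put
$$\lambda=\tfrac54\alpha\le\tfrac34,\qquad t=60\eta\epsilon\le\tfrac1{10}.$$

The signals are $1,\dots,K$. Any further signals in $\Omega$ get probability zero, which creates no new nonsingular submatrix. Under the base prior $\pi$, the signal copies the type with probability $\lambda$ and is otherwise uniform:
$$\Gamma_\theta=\lambda\,\mathbf e_\theta+\frac{1-\lambda}K\,\mathbf 1.$$
Here $\mathbf e_\theta$ is a standard basis vector and $\mathbf 1$ is the all-ones vector.

For each low $i$, the prior $\pi^i$ agrees with $\pi$ except that the belief of type $i$ becomes
$$(1-t)\Gamma_i+t\,\Gamma_K=\Gamma_i+t\lambda(\mathbf e_K-\mathbf e_i).$$

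All these priors are admissible. Indeed, $\Gamma$ is symmetric with eigenvalues $1$ and $\lambda$, and the perturbation has operator norm $\sqrt2\,t\lambda$. So each belief matrix has $\sigma_{\min}\ge(1-\sqrt2\,t)\lambda\ge\alpha$.

### 4.2. Analysis of Hard Instances

**Lemma 3.** *An auction that is good for $\pi$ violates IR under $\pi^i$ for at least half of the low types $i$.*

*Proof.* The revenue lost on type $\theta$ is
$$\ell(\theta)=v(\theta)-\Gamma_\theta\cdot p_\theta=\Gamma_\theta\cdot U_\theta+v(\theta)(1-\Gamma_\theta\cdot x_\theta).$$
Both terms on the right are nonnegative, and $\sum_\theta\pi(\theta)\ell(\theta)\le3\epsilon$. Hence
$$\Gamma_K\cdot U_K\le3\epsilon/\eta\le0.01/\eta.$$

The low types are equally likely and have total probability at least $1/2$, so their average loss is at most $6\epsilon$. At least half of them therefore have $\ell(i)\le12\epsilon\le0.04$. Fix such an $i$. Then $\Gamma_i\cdot U_i\le12\epsilon$, and $\Gamma_i\cdot x_i\ge0.96$ because $v(i)\ge1$. Since $\Gamma_K-\Gamma_i=\lambda(\mathbf e_K-\mathbf e_i)$,
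$$\Gamma_K\cdot x_i\ge0.96-\lambda\ge0.21.$$

Type $K$ does not gain by reporting $i$, so $U_K\ge U_i+(v(K)-v(i))x_i\ge U_i+x_i/\eta$. Averaging under $\Gamma_K$ gives
$$\Gamma_K\cdot U_i\le\frac{0.01-0.21}{\eta}=-\frac1{5\eta}.\tag{4}$$
The expected utility of type $i$ under $\pi^i$ is therefore
$$(1-t)\,\Gamma_i\cdot U_i+t\,\Gamma_K\cdot U_i\le(1-t)\,12\epsilon-12\epsilon<0.\qquad∎$$

*Proof of Theorem 2.* Let $F_i$ be the event that the returned auction violates IR under $\pi^i$. When the samples come from $\pi$, Lemma 3 gives $\sum_{i<K}\Pr[F_i]\ge0.99(K-1)/2$. So some $i$ has $\Pr[F_i]\ge0.495$. When the samples come from $\pi^i$, the same event has probability at most $0.01$.

The priors $\pi^i$ and $\pi$ differ at only two points, and every entry of $\Gamma$ is at least $1/(4K)$. Using $\ln y\le y-1$, we get
$$D_{\mathsf{KL}}(\pi^i\|\pi)\le\sum_{\theta,\omega}\frac{(\pi^i(\theta,\omega)-\pi(\theta,\omega))^2}{\pi(\theta,\omega)}\le2\,\pi(i)\,(t\lambda)^2\cdot4K\le16(t\lambda)^2=(300\,\eta\alpha\epsilon)^2.$$
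The divergence adds over independent samples, and the algorithm's own coins contribute nothing to it. Pinsker's inequality thus gives
$$m\,(300\,\eta\alpha\epsilon)^2\ge2(0.485)^2>(3/5)^2,$$
which is the claimed bound. ∎

**Remark.** The proof uses only $0\le x_\theta\le1$, and it uses IC only in (4), after averaging over the signal. Theorem 2 therefore also holds for randomized allocations and for Bayesian IC auctions.

## 5. Generalization to the Multi-Bidder Case

Let $n$ bidders share the type set $\Theta$, and let the signal of bidder $i$ be the profile $\theta_{-i}$ of the other types. Call the prior admissible if it is admissible for each bidder. The full surplus is now $\mathrm{Opt}=\mathbb E\max_iv(\theta_i)\ge\eta\,v(K)$.

Let $u_i(\theta)$ be the expected utility of bidder $i$ in the second-price auction with fixed tie-breaking, given $\theta_i=\theta$. Let $\hat u_i(\theta)$ be the corresponding sample average. Both lie in $[0,v(K)]$. Set
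$$L=\max\{5\ln(12nK/\delta),\,8K\},\qquad r=\sqrt{\frac{10L}{\eta m}},\qquad s=\frac{5K\,v(K)\,r}{2\alpha}.$$
The algorithm runs the second-price auction and charges each bidder $i$ an extra fee $\hat p_i(\theta_{-i})$. The fee is computed by Steps 1 and 3 of Algorithm 1 with targets $b_i=\hat u_i-s$. Clipping these targets at zero gives Algorithm 3 of Yang and Bei.

**Theorem 3.** *Let the prior be admissible, let $0<\epsilon,\delta<1$, and let $m\ge250n^2K^2\eta^{-3}\alpha^{-2}\epsilon^{-2}L$. With probability at least $1-\delta$, the auction above is IC and IR and has $\mathrm{Rev}\ge(1-\epsilon)\mathrm{Opt}$. The IC and revenue guarantees also hold with clipping.*

*Proof.* The hypothesis says that $r\le\eta\alpha\epsilon/(5nK)$, or equivalently $2ns\le\epsilon\eta\,v(K)$.

Given $k$ samples with $\theta_i=\theta$, McDiarmid's inequality bounds the probability that $|\hat u_i(\theta)-u_i(\theta)|>v(K)r$ by $2e^{-2kr^2}\le e^{1-kr^2/2}$. Combine this with (2), Lemma 1 and a union bound. Except with probability $2nKe^{1-10L/3}\le\delta$, every utility estimate has error at most $v(K)r$ and every belief estimate has error at most $r$.

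In that case Lemma 2 applies to each bidder, with $\|b_i\|\le\sqrt K\,v(K)$. The expected fee of bidder $i$ with type $\theta$ thus differs from $u_i(\theta)-s$ by at most
$$\frac{3\sqrt K\,v(K)\,r}{2\alpha}+v(K)r\le s.$$
So every type keeps an expected utility in $[0,2s]$, which gives IR. The allocation is efficient, so $\mathrm{Rev}\ge\mathrm{Opt}-2ns\ge(1-\epsilon)\mathrm{Opt}$. IC holds because the second-price auction is IC and no fee depends on its payer's report. Clipping only raises the targets and preserves the bound on $\|b_i\|$, so the lower bound on the expected fees still holds. ∎

We do not treat the informal two-bidder version of the lower bound in Section 5.3 of Yang & Bei (2021).

## 6. Conclusion

Both bounds come from asking how far a small change in a belief can move an expected payment. Cauchy–Schwarz limits this effect for the empirical auction, and one incentive constraint shows that it is large for every good auction. The single-bidder bounds proved here differ by a factor of $O(\eta^{-1}\ln K)$ at constant confidence, and we leave that gap open.
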